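# Conditional Independence Testing under Arbitrary Heteroskedasticity: The Exact Price of Expert Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Günther, Ninad, Wahl and Runge showed that a weighted partial correlation test is consistent for heteroskedastic linear Gaussian data. They require an expert to name the single quantity that drives each variance, regular and bounded variances, and a fixed number $k$ of conditioning variables. We remove these requirements. Our test has level $\alpha$ at every sample size $n$, for every design and all noise scales. For $k=o(n)$ we determine its limiting power, uniformly over designs and scales, and show that no test does better in the worst case. Each variable with unknown scales multiplies the required sample size by exactly $\pi/2$. The detection rate $n^{-1/2}$ persists for $k\le c_0n$, while for $k\ge n/2$ and designs in general position no test has worst-case power above its level. We also give a finite-sample guarantee for the PC algorithm when the variances depend in an unknown way on all parents and on the sampling index.

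## 1 Introduction

Constraint-based causal discovery reconstructs a graph from the answers to conditional independence (CI) queries (Spirtes et al., 2000). In linear models these answers usually come from partial correlations. If the noise level changes between observations, the classical test can lose both its calibration and its power.

Günther et al. (2022) address this with ParCorr-WLS, which estimates the variances by local averaging and correlates weighted least squares (WLS) residuals. Their Theorem 1 states that the test is consistent under the following conditions:

- Each variance depends on at most one quantity, and an expert says which.
- Local averages of the variances converge to the individual variances.
- The variances are bounded and their averages converge.
- The design has fixed dimension and a convergent normalized Gram matrix.

Their Theorem 2 transfers consistency to the PC algorithm when the variances depend on the sampling index alone.

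This paper asks what can be achieved when nothing is known about the variances. If the regression coefficients were known, one could correlate the signs of the errors, which do not depend on the scales. The difficulty is to estimate these signs. With arbitrary scales, a tiny error in the coefficients may flip many residual signs at once, at the same observations for both variables.

**The contributions** are as follows. We construct a sign estimator whose errors are few and nearly uncorrelated, for every design and all scales. It yields a CI test with finite-sample level and asymptotically maximin power, under none of the four conditions above (Theorem 1). A simpler companion test makes the PC algorithm consistent, under a margin condition, for parent-dependent and indirect heteroskedasticity without expert knowledge (Theorem 2).

## 2 Related Work

Estimating weights nonparametrically goes back to Carroll (1982) and Robinson (1987). Cattaneo et al. (2018) give heteroskedasticity-robust inference with proportionally many covariates, under bounds on moments, variances and leverages. The generalised covariance measure (GCM) of Shah and Peters (2020) needs no variance model. Its general theory uses moment conditions and a product condition on the regression errors, which for least squares amounts to $k=o(\sqrt n)$. Tang et al. (2026) prove that the residual Pearson correlation is efficient under additive Gaussian noise.

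The closest successor of ParCorr-WLS is the test of Averin et al. (2026). It needs no expert knowledge, allows nonlinear means and can detect dependence in the scale. Its level guarantee is pointwise and asymptotic, and assumes bounded conditional fourth moments, scales bounded below, and nuisance estimates converging faster than $n^{-1/4}$. Mesters et al. (2026) and Xia et al. (2026) learn causal orders from higher moments or from heteroskedasticity itself.

Exact tests under arbitrary heteroskedasticity are known. Coudin and Dufour (2009) use residual signs at hypothesized coefficients. Canay et al. (2017) flip the signs of groupwise statistics, and Halkiewicz (2026) obtains exact tests by flipping linear contrasts with disjoint supports, whose efficiency depends on the variances. Our calibration is of this type. The efficiency $4/\pi^2$ of sign correlation for identically distributed Gaussian pairs is also classical (Blomqvist, 1950). What is new, to our knowledge, is that this efficiency can be attained after regressing out $o(n)$ arbitrary covariates, uniformly over all scales.

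The construction uses a variant of the regression depth of Rousseeuw and Hubert (1999) and the regularization of Lasry and Lions (1986). Splitting the sample differently for the two regressions resembles the double cross-fitting of Newey and Robins (2018). The companion test is related to the depth test of linearity of Van Aelst et al. (2002), and its analysis follows the scheme of Kalisch and Bühlmann (2007).

## 3 Problem setting

### 3.1 Unrestricted heteroskedasticity in causal models

Let $G$ be a directed acyclic graph on $d\ge2$ nodes. We consider the structural causal model (SCM) of Günther et al.,

$$
X_t^i=f_i\big(X_t^{Pa(i)}\big)+h_i\big(X_t^{Pa(i)},t\big)\,N_t^i,\qquad t=1,\dots,n. \tag{1}
$$

The $f_i$ are linear and the $h_i\ge0$ are arbitrary measurable functions. The $N_t^i$ are independent and symmetric about zero, for instance standard Gaussian.

For a single query we use the regression model behind their Theorem 1:

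$$
X_t=z_t^\top a+\sigma_t\xi_t,\qquad Y_t=z_t^\top b+\tau_t\eta_t. \tag{2}
$$

The pairs $(\xi_t,\eta_t)$ are independent standard bivariate Gaussian with correlations $\rho_t$. The design $Z\in\mathbb R^{n\times k}$ with rows $z_t^\top$, the coefficients $a,b$ and the scales $\sigma_t,\tau_t>0$ are arbitrary and may change with $n$. If the design and scales are random, (2) is understood conditionally on them. We take $1\le k\le n$ and represent an empty conditioning set by a zero column. The null hypothesis is that all $\rho_t$ vanish.

Throughout, $|\cdot|$ is the Euclidean norm and $\operatorname{sgn}0=0$. The letter $C$ denotes universal constants that may change from line to line.

### 3.2 Effects of unrestricted heteroskedasticity

Two obstacles arise at this level of generality. Both are proved in Supplement A.1.

**Effect 1.** *Let $n\ge4$ be even and let $Z$ be a column of ones. Along a suitable sequence of scales, the least squares partial correlation and the GCM statistic of the least squares residuals converge to laws that do not depend on the $\rho_t$.*

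So robust standard errors alone do not restore power.

**Effect 2.** *No procedure consistently recovers the skeleton of $G$ in all models (1) with Gaussian noise that are faithful to $G$ at every $t$. This holds already for $d=2$ and $1\le h_i\le3$.*

So a discovery theorem for the full model (1) needs a condition other than ordinary faithfulness.

## 4 Sign partial correlation test and causal discovery

### 4.1 Sign partial correlation test

We first estimate the signs of the errors of $X$ on an index set $I$. For $\beta\in\mathbb R^k$ put $g_t(\beta)=\operatorname{sgn}(X_t-z_t^\top\beta)$. For weights $w\in[0,1]^I$, define the imbalance

$$
\Delta_I(\beta,w)=\max_{c\in\mathbb R^k}\sum_{t\in I}w_t\,g_t(\beta)\operatorname{sgn}(z_t^\top c).
$$

On the full sample, a minimizer of the unweighted imbalance gets $O(\sqrt{kn})$ signs wrong on average. This bound is not enough, even for $k=1$, because the error of the test statistic must be $o(\sqrt n)$. We therefore make the estimator stable under changes of the weights.

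For $u,\theta\in\mathbb R^I$, let $w(u)$ be $u$ clipped coordinatewise to $[0,1]$, and let $\bar\theta$ be $\theta$ clipped to $[-1,1]$. Set

$$
V_I(u,\theta)=\min_{\beta\in\mathbb R^k}\Big\{\Delta_I(\beta,w(u))+\sum_{t\in I}w(u)_t\,\bar\theta_t\,g_t(\beta)\Big\}.
$$

The minimum and the maximum above range over finitely many sign patterns. The Lasry–Lions regularization of a function $V$ is

$$
\mathcal LV(x)=\sup_y\inf_v\big\{V(v)+3|v-y|^2-6|x-y|^2\big\}.
$$

The *stable signs* with *gates* $u$ are

$$
r_I=\nabla_\theta(\mathcal LV_I)(u,0). \tag{3}
$$

**Lemma 1.** *For all data and all $u\in[-2,2]^I$, the vector $r_I$ is well defined and has the following properties.*

1. *It lies in $[-1,1]^I$ and is $12$-Lipschitz in $u$.*
2. *It is unchanged under $X\mapsto X+Z\beta$ and changes sign under $X\mapsto-X$.*
3. *If $u_t\le-1$, its $t$-th entry is zero and its other entries equal $r_{I\setminus\{t\}}$.*
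4. *For every $a\in\mathbb R^k$, with $N_I=\#\{t\in I:u_t<2\}$,*
$$
\sum_{t\in I}\big(r_{I,t}-g_t(a)\big)^2\le48\big(\Delta_I(a,\mathbf 1)+2N_I\big).
$$

Closing a gate deletes an observation, and the estimator is Lipschitz in all gates jointly. With random gates, these two facts bound its covariance matrix independently of the dimension.

To measure the value of expert knowledge, we allow the user to supply the scales of either variable. By default none are supplied.

> **Algorithm 1: ParCorr-Sign**
>
> **Data:** $X,Y,Z$, a level $\alpha$, a number of groups $1\le q\le n$, and optionally $\sigma$ or $\tau$ or both.
>
> 1. Draw independent uniform labels $\pi_t\in\{1,\dots,q\}$ and put $I_j=\{t:\pi_t=j\}$.
> 2. Draw independent gates. With probability $1-1/q$ set $u_t=2$, and otherwise draw $u_t$ uniformly from $[-2,2]$.
> 3. Form $r\in\mathbb R^n$ by computing (3) on each $I_j$. If $\sigma$ is supplied, use instead the least squares residuals of $X_t/\sigma_t$ on $z_t/\sigma_t$ within each $I_j$.
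> 4. Repeat steps 1–3 for $Y$, with independent labels $\pi'$ and gates $u'$, to obtain $r'$.
> 5. Put $T=\sum_tr_tr_t'$, and $T_\gamma=\sum_t\gamma_{\pi_t}r_tr_t'$ for $\gamma\in\{\pm1\}^q$.
>
> **Result:** reject if $p=2^{-q}\,\#\{\gamma:|T_\gamma|\ge|T|\}$ is at most $\alpha$.

Let $m\in\{0,1,2\}$ be the number of variables whose scales are not supplied, and put $\kappa=(2/\pi)^{m/2}$. The vector $r$ estimates $s=\operatorname{sgn}\xi$, or $s=\xi$ if $\sigma$ is supplied. Define $s'$ from $\eta$ in the same way. Then $\mu_t=\mathbb E s_ts_t'$ equals

$$
\rho_t,\qquad \sqrt{2/\pi}\,\rho_t,\qquad (2/\pi)\arcsin\rho_t
$$

for $m=0,1,2$, respectively. Write

$$
\bar\mu=\frac1n\sum_t\mu_t,\qquad \rho_{\max}=\max_t|\rho_t|,\qquad \epsilon=\sqrt{kq/n}+1/q.
$$

The key estimate compares $T_\gamma$ with the oracle statistic $T_\gamma^*=\sum_t\gamma_{\pi_t}s_ts_t'$.

**Lemma 2.** *In model (2), for every $\gamma\in\{\pm1\}^q$,*

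$$
\mathbb E(T_\gamma-T_\gamma^*)^2\le C\epsilon\,(n+n^2\rho_{\max}^2).
$$

Let $\Pi_\alpha(y)=\mathbb P\big(|\mathcal N(y,1)|>\Phi^{-1}(1-\alpha/2)\big)$ be the power function of the two-sided Gaussian test.

**Theorem 1.** *Fix $\alpha\in(0,1)$. Parts (b)–(d) refer to model (2).*

**(a) Level.** *Suppose that, given $Y$ and $Z$, the errors $X_t-z_t^\top a$ are independent and symmetric about zero. Then $\mathbb P(p\le\alpha)\le\alpha$ for all $n,k,q$. This covers the null hypothesis in (2).*

**(b) Power.** *Let $q=\lceil(n/k)^{1/3}\rceil$. If $\bar\mu\neq0$, then*

$$
\mathbb P(p>\alpha)\le\frac{C}{\alpha\bar\mu^2}\Big(\frac1n+\Big(\frac kn\Big)^{1/3}\rho_{\max}^2\Big). \tag{4}
$$

*In particular, for $k=o(n)$ the test is consistent whenever $\bar\mu$ stays away from zero. If $k=o(n)$ and $\rho_t\equiv\rho$, then*

$$
\sup_{Z,a,b,\sigma,\tau,\rho}\Big|\mathbb P(p\le\alpha)-\Pi_\alpha(\kappa\sqrt n\,\rho)\Big|\longrightarrow0. \tag{5}
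$$

**(c) Optimality.** *Fix $y>0$ and any sequence of designs and supplied scales. Let $\phi_n$ be tests that have level $\alpha$ for all values of the unknown scales. Then*

$$
\limsup_{n\to\infty}\ \inf\ \mathbb E\phi_n\le\Pi_\alpha(\kappa y),
$$

*where the infimum is over the unknown scales and $\rho_t\equiv\pm y/\sqrt n$. This remains true if $a$ and $b$ are known and the unknown scales are restricted to $[1,B_n]$, for any $B_n\to\infty$.*

**(d) Large conditioning sets.** *Let $m=2$ and $\rho_t\equiv\rho$. There are universal constants $c_0,q_0,C_0>0$ such that, for $k\le c_0n$ and $q=q_0$, the test that rejects when $|T|\ge\sqrt{C_0n/\alpha}$ has level $\alpha$ and type II error at most $C/(\alpha n\rho^2)$.*

*Conversely, suppose $k\ge n/2$ and any $k$ rows of $Z$ are linearly independent. Then every level-$\alpha$ test $\phi$ satisfies $\inf_{a,b,\sigma,\tau}\mathbb E\phi\le\alpha$ for every $\rho$.*

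By (b) and (c), the maximin efficiency relative to WLS with the true weights is $2/\pi$ when the scales of one variable are unknown, and $4/\pi^2$ when those of both are unknown. For fixed $k$, the setting of Günther et al., a simpler polynomial-time version also satisfies (a) and (5). It is given in Supplement A.4.

### 4.2 Extension to the PC algorithm

A query made by the PC algorithm need not follow model (2). If a parent is missing from the conditioning set, its heteroskedasticity propagates, and the regression may no longer be linear. We therefore use a version of the imbalance that is meaningful for every distribution.

Let $\psi_x(y)=\tfrac12\{\operatorname{sgn}(y-x)+\operatorname{sgn}(y+x)\}$. For distinct nodes $i,j$ and a set $S$ containing neither, put

$$
\hat\delta_{i;j|S}=\inf_f\ \sup_{x\ge0,\ \ell}\ \frac1n\sum_t\psi_x\big(X_t^i-f(X_t^S)\big)\operatorname{sgn}\ell(X_t^j,X_t^S),
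$$

where $f$ and $\ell$ range over affine functions. Set $\hat\delta_{ij|S}=\min(\hat\delta_{i;j|S},\hat\delta_{j;i|S})$. Define $\delta_{i;j|S}$ and $\delta_{ij|S}$ by replacing each summand by its expectation.

The *symmetry test* declares independence if $\hat\delta_{ij|S}\le\lambda_{|S|}$, where

$$
\lambda_l=C_1\sqrt{\frac{(l+2)\log d+\log(1/\alpha)}{n}}
$$

and $C_1$ is a sufficiently large universal constant. Let $K$ be the maximal degree of $G$. The test does not use $K$.

**Assumption 1 (Margin).** $\delta_{ij|S}\ge\delta_{\min}>0$ whenever $|S|\le K$ and $i,j$ are d-connected given $S$.

The next lemma gives two sufficient conditions. The *pooled law* is the average over $t$ of the laws of $(X_t^1,\dots,X_t^d)$.

**Lemma 3.**

1. *If $X^i$ and $X^j$ follow model (2) with $z_t=(1,X_t^S)$, then $\delta_{ij|S}\ge\frac1\pi\big|\frac1n\sum_t\mathbb E\arcsin\rho_t\big|$.*
2. *Suppose that under the pooled law $(X^i,X^j,X^S)$ has a nonsingular covariance matrix, and every affine function $L$ of it satisfies $\mathbb EL^4\le\nu(\mathbb EL^2)^2<\infty$. Let $\varrho$ be the pooled partial correlation of $X^i$ and $X^j$ given $X^S$. Then $\delta_{ij|S}\ge|\varrho|^3/(2\nu)$.*

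Part 1 covers the situation treated in the proof of Günther et al., where each query follows the regression model with a correlation that does not depend on $t$. Part 2 allows any form of direct or indirect heteroskedasticity.

**Theorem 2.** *In model (1), suppose Assumption 1 holds with $\delta_{\min}>2\lambda_K$. Then the PC algorithm with the symmetry test returns the completed partially directed acyclic graph of $G$ with probability at least $1-\alpha$. In particular, it is consistent if $n\delta_{\min}^2/((K+2)\log d)\to\infty$ and $\alpha\to0$ with $\log(1/\alpha)=o(n\delta_{\min}^2)$.*

## 5 Discussion and Outlook

The main **strength** of Theorem 1 is its uniformity. It places no condition on variance ratios, smoothness, leverages or the rank of the design, and it identifies the optimal constant for all $k=o(n)$.

There are several **limitations**. The test is randomized, and we know no efficient way to compute (3) when $k$ grows. The constants are large, and we make no empirical claims. The power results use Gaussian errors, although the level in (a) and Theorem 2 need only symmetry. The factor $\pi/2$ is a worst-case price, so ParCorr-WLS can be more powerful when the variances are smooth in a known variable. Theorem 2 uses a margin in place of ordinary faithfulness, which by Effect 2 would not suffice.

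Two **open questions** are whether (5) can be attained in polynomial time for all $k=o(n)$, and whether the rate $n^{-1/2}$ persists for every fixed ratio $k/n<1/2$.

## A Supplement

### A.1 Proof of Effects 1 and 2

*Effect 1.* Take $(\sigma_t,\tau_t)=(1,\varepsilon)$ for $t\le n/2$ and $(\varepsilon,1)$ otherwise. As $\varepsilon\to0$, the error vectors converge to $(\xi_1,\dots,\xi_{n/2},0,\dots,0)$ and $(0,\dots,0,\eta_{n/2+1},\dots,\eta_n)$. The joint law of these limits does not involve the $\rho_t$. Both statistics are ratios of continuous functions of the errors, and their denominators are almost surely nonzero at the limit. ∎

*Effect 2.* For a sequence of signs $\zeta_t$, let $X_t^1=N_t^1$ and consider the two models

$$
X_t^2=(2+\zeta_t\operatorname{sgn}X_t^1)N_t^2\qquad\text{and}\qquad X_t^2=(2+\zeta_t)N_t^2.
$$

At every $t$, the first is faithful to $1\to2$ and the second to the empty graph. If the $\zeta_t$ are independent uniform signs, the two data sequences have the same law. Suppose a procedure were consistent in both models for every fixed $\zeta$. By dominated convergence, its probability of reporting an edge under this common law would tend to both $1$ and $0$. ∎

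### A.2 Proof of Theorem 1

#### A.2.1 Standard tools

The first two facts follow from Boucheron et al. (2013, Chapters 3, 6 and 13).

**(T1) Efron–Stein.** Let $f$ be a square-integrable function of independent variables, and let $f_t$ be a function of all but the $t$-th. Then $\operatorname{Var}f\le\sum_t\mathbb E(f-f_t)^2$.

**(T2) Halfspaces.** For independent, not necessarily identically distributed, $x_1,\dots,x_n\in\mathbb R^l$, put

$$
\Xi=\sup_{c,c'}\Big|\sum_t\big\{\operatorname{sgn}(c^\top x_t)\operatorname{sgn}(c'^\top x_t)-\mathbb E[\operatorname{sgn}(c^\top x_t)\operatorname{sgn}(c'^\top x_t)]\big\}\Big|.
$$

Then $\mathbb P(\Xi>C\sqrt{ln}+y)\le e^{-y^2/(2n)}$ for $y\geq 0$, and hence $\mathbb E\Xi^2\le Cln$.

Indeed, each product is a signed sum of four indicators of intersections of two open halfspaces. These sets have VC dimension $O(l)$, so symmetrization and chaining give $\mathbb E\Xi\le C\sqrt{ln}$. The tail bound is the bounded differences inequality.

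**(T3) Even Gaussian functions.** Let $A$ and $B$ be square-integrable even functions from $\mathbb R^n$ to a Euclidean space. Then

$$
\mathbb E\langle A(\xi),B(\eta)\rangle\le\langle\mathbb EA,\mathbb EB\rangle+\rho_{\max}^2\big(\mathbb E|A|^2\,\mathbb E|B|^2\big)^{1/2}.
$$

To see this, expand in orthonormal Hermite polynomials, which satisfy $\mathbb EH_\nu(\xi)H_{\nu'}(\eta)=1\{\nu=\nu'\}\prod_t\rho_t^{\nu_t}$. Even functions have no terms of degree one. Apply Cauchy–Schwarz to the terms of degree at least two.

#### A.2.2 The regularization

Call $V:\mathbb R^l\to\mathbb R$ *admissible* if it is $2$-Lipschitz in each coordinate. The smoothness statement below is due to Lasry and Lions (1986). We include the argument to fix the constants.

**Lemma 4.** *Let $V$ and $V'$ be admissible.*

1. *$\mathcal LV$ is differentiable with $12$-Lipschitz gradient. It inherits the Lipschitz constant of $V$ in each coordinate.*
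2. *If $|V-V'|\le R$ on $\{v:|v-x|_\infty\le1/2\}$, then $|\mathcal LV(x)-\mathcal LV'(x)|\le R$.*
3. *If $V$ is linear, $\mathcal LV-V$ is constant. Coordinates on which $V$ does not depend may be dropped before applying $\mathcal L$.*

*Proof.* Put $U(y)=\inf_v\{V(v)+3|v-y|^2\}$. Up to additive constants, $U$ is an infimum of translates of $V$, and $\mathcal LV$ is a supremum of translates of $U$. So coordinatewise Lipschitz constants are inherited.

The function $\mathcal LV(x)+6|x|^2$ is a supremum of affine functions, hence convex. Likewise $U(y)-3|y|^2$ is concave. Therefore

$$
\mathcal LV(x)-6|x|^2=\sup_y\big\{U(y)-3|y|^2-3|2x-y|^2\big\}
$$

is the partial supremum of a jointly concave function, hence concave. A function $W$ for which both $6|x|^2+W$ and $6|x|^2-W$ are convex has a $12$-Lipschitz gradient. This proves part 1.

If $|v_i-y_i|>1/3$, moving $v_i$ towards $y_i$ lowers $3|v-y|^2$ at a rate above $2$, and so lowers the objective. The infimum may thus be restricted to $|v-y|_\infty\le1/3$. Since $U$ is admissible, the supremum may similarly be restricted to $|y-x|_\infty\le1/6$. This proves part 2.

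Part 3 follows by a change of variables and by separability of the quadratic terms. ∎

#### A.2.3 Proof of Lemma 1

The function $V_I$ is $2$-Lipschitz in each $u_t$ and $1$-Lipschitz in each $\theta_t$. So part 1 follows from Lemma 4(1).

The data enter $V_I$ only through the finite set of sign vectors $\{g(\beta):\beta\in\mathbb R^k\}$. This gives measurability and invariance under $X\mapsto X+Z\beta$. Replacing $X$ by $-X$ negates these vectors and preserves their imbalances, so it turns $V_I(u,\theta)$ into $V_I(u,-\theta)$. Since $\mathcal L$ commutes with reflections, part 2 follows.

If $u_t\le-1$, the weight of observation $t$ vanishes within sup-distance $1/2$ of $(u,\theta)$, for every $\theta$. There $V_I=V_{I\setminus\{t\}}$. Lemma 4(2) and (3) give part 3.

For part 4, write $s=g(a)$ and $\Delta(\beta)=\Delta_I(\beta,\mathbf 1)$, with all vectors restricted to $I$. Since $\operatorname{sgn}$ is nondecreasing,

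$$
\big(g_t(\beta)-s_t\big)\operatorname{sgn}\big(z_t^\top(a-\beta)\big)=|g_t(\beta)-s_t|. \tag{6}
$$

Summing over $t$ gives

$$
|g(\beta)-s|_1\le\Delta(\beta)+\Delta(a). \tag{7}
$$

Let $|\theta|_\infty\le1$. By (7), every $\beta$ satisfies $\Delta(\beta)+\langle\theta,g(\beta)\rangle\ge\langle\theta,s\rangle-\Delta(a)$. The choice $\beta=a$ gives the value $\langle\theta,s\rangle+\Delta(a)$. Hence

$$
|V_I(\mathbf 1,\theta)-\langle\theta,s\rangle|\le\Delta(a).
$$

If $|\tilde u-u|_\infty\le1/2$, at most $N_I$ of the weights $w(\tilde u)_t$ differ from $1$. Therefore

$$
|V_I(\tilde u,\theta)-\langle\theta,s\rangle|\le R:=\Delta(a)+2N_I.
$$

By Lemma 4(2) and (3), the function $\varphi(\theta)=\mathcal LV_I(u,\theta)-\langle\theta,s\rangle$ is within $R$ of a constant on $|\theta|_\infty\le1/2$. Its gradient is $12$-Lipschitz and equals $e=r_I-s$ at zero. As $|e|_\infty\le2$, we may evaluate it at $e/12$:

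$$
2R\ge\varphi(e/12)-\varphi(0)\ge\frac{|e|^2}{12}-6\,\frac{|e|^2}{144}=\frac{|e|^2}{24}.
$$

This proves part 4. ∎

#### A.2.4 Moments of the estimation error

**Lemma 5.** *In model (2), the error $e=r-s$ satisfies*

$$
(\mathbb E|e|^4)^{1/2}\le C\epsilon n\qquad\text{and}\qquad\|\mathbb E ee^\top\|_F^2\le C\epsilon n.
$$

*The matrix $D=\mathbb E[ee^\top\mid\pi]$ is block diagonal with respect to $I_1,\dots,I_q$. The same statements hold for $e'=r'-s'$ with the labels $\pi'$.*

*Proof.* Given $\pi$, the blocks of $r$, and those of $e$, are independent. They are odd functions of $\xi$, so they have mean zero. Hence $D$ is block diagonal.

If $\sigma$ is supplied, then $e=-P\xi$ for an orthogonal projection $P$ determined by $\pi$. Its rank is at most $\min(n,kq)\le\epsilon n$, and both bounds follow. From now on suppose $\sigma$ is not supplied.

*Size of the error.* Given $\pi$, apply (T2) to the vectors $(\xi_t,z_t)$ with $t\in I_j$. It shows that $\Delta_{I_j}(a,\mathbf 1)$ has $L^2$ norm at most $C\sqrt{k|I_j|}$. These norms sum to at most $C\sqrt{kqn}$. The number of gates below $2$ is binomial with mean $n/q\ge1$, so its $L^2$ norm is at most $2n/q$. Lemma 1(4) and Minkowski's inequality give the first bound.

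*Operator norm.* Condition on $\pi$, fix a unit vector $v$, and put $f=\langle v,r\rangle$. This is a function of the independent pairs $(X_t,u_t)$. Let $\partial_tf$ be its derivative in $u_t$, set to zero when $u_t=2$.

The law of $u$ is a mixture of uniform laws on faces of the cube, and $f$ is $12$-Lipschitz on each face. By Rademacher's theorem, $\sum_t(\partial_tf)^2\le144$ almost surely.

Let $f_t$ be the value of $f$ when $u_t$ is replaced by $-2$. By Lemma 1(3), $f_t$ depends on neither $X_t$ nor $u_t$. The law of $u_t$ has density $1/(4q)$ on $(-2,2)$, so Cauchy–Schwarz gives

$$
\mathbb E(f-f_t)^2\le4\,\mathbb E\int_{-2}^2(\partial_tf)^2\,du_t=16q\,\mathbb E(\partial_tf)^2.
$$

Since $f$ has mean zero, (T1) yields $\mathbb E[f^2\mid\pi]\le Cq$. Also $\mathbb E\langle v,s\rangle^2=1$. Thus $\|D\|_{\mathrm{op}}\le Cq$, and therefore $\|D\|_F^2\le Cq\operatorname{tr}D$.

*Averaging over the labels.* For $t\ne t'$, the entry $D_{tt'}$ vanishes unless $\pi_t=\pi_{t'}$, an event of probability $1/q$. By Cauchy–Schwarz, $(\mathbb ED_{tt'})^2\le q^{-1}\mathbb ED_{tt'}^2$. The diagonal entries lie in $[0,4]$. Hence

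$$
\|\mathbb ED\|_F^2\le4\,\mathbb E\operatorname{tr}D+q^{-1}\mathbb E\|D\|_F^2. \tag{8}
$$

The right side is at most $C\,\mathbb E|e|^2\le C\epsilon n$. ∎

#### A.2.5 Proof of Lemma 2

Put $\Gamma=\operatorname{diag}(\gamma_{\pi_t})$. Then

$$
T_\gamma-T_\gamma^*=\langle\Gamma e,s'\rangle+\langle\Gamma s,e'\rangle+\langle\Gamma e,e'\rangle.
$$

Each term has the form $\langle F,F'\rangle$. Here $F$ is a function of $(\xi,\pi,u)$ that is odd in $\xi$, and $F'$ is a function of $(\eta,\pi',u')$ that is odd in $\eta$.

The matrix functions $A(\xi)=\mathbb E[FF^\top\mid\xi]$ and $B(\eta)=\mathbb E[F'F'^\top\mid\eta]$ are even. The two randomizations are independent of each other and of the data, so $\mathbb E\langle F,F'\rangle^2=\mathbb E\langle A(\xi),B(\eta)\rangle$ in the Frobenius inner product. By (T3) and Jensen's inequality,

$$
\mathbb E\langle F,F'\rangle^2\le\big\langle\mathbb EFF^\top,\mathbb EF'F'^\top\big\rangle+\rho_{\max}^2\big(\mathbb E|F|^4\,\mathbb E|F'|^4\big)^{1/2}. \tag{9}
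$$

Block diagonality gives $\Gamma D\Gamma=D$, and so $\mathbb E[\Gamma ee^\top\Gamma]=\mathbb Eee^\top$. Both $\mathbb E[\Gamma ss^\top\Gamma]$ and $\mathbb Es's'^\top$ are the identity. In the three cases, the first term of (9) is therefore

$$
\mathbb E|e|^2,\qquad \mathbb E|e'|^2,\qquad \langle\mathbb Eee^\top,\mathbb Ee'e'^\top\rangle.
$$

Each is at most $C\epsilon n$ by Lemma 5.

Every vector $x\in\{s,s',e,e'\}$ satisfies $(\mathbb E|x|^4)^{1/2}\le4n$, and each pair contains $e$ or $e'$. By Lemma 5, the second term of (9) is at most $C\epsilon n^2\rho_{\max}^2$. ∎

#### A.2.6 Proof of parts (a)–(d)

**Part (a).** Condition on $Y$, $Z$ and all labels and gates. By Lemma 1(2), or by linearity for WLS residuals, the sum $\sum_{t\in I_j}r_tr_t'$ is an odd function of the errors of $X$ in $I_j$. The $q$ sums are thus independent and symmetric, so their joint law is invariant under $\{\pm1\}^q$. On each orbit, at most a fraction $\alpha$ of the sign changes gives $p\le\alpha$. Hence $\mathbb P(p\le\alpha)\le\alpha$.

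**Part (b).** The choice of $q$ gives $\epsilon\le3(k/n)^{1/3}\le3$. Put $\zeta_t=s_ts_t'$ and $v_n=n+\epsilon n^2\rho_{\max}^2$. The $\zeta_t$ are independent, with uniformly bounded fourth moments and $|\mu_t|\le\rho_{\max}$. Lemma 2 with $\gamma=\mathbf 1$ gives

$$
\mathbb E(T-n\bar\mu)^2\le Cv_n.
$$

Now let $\gamma$ be uniform and independent of everything else. For $t\ne t'$ we have $\mathbb E\gamma_{\pi_t}\gamma_{\pi_{t'}}=1/q$. Hence $\mathbb E(T_\gamma^*)^2\le Cn+n^2\rho_{\max}^2/q$, and Lemma 2 gives $\mathbb ET_\gamma^2\le Cv_n$.

If $p>\alpha$, then either $|T|<n|\bar\mu|/2$ or $2^{-q}\sum_\gamma T_\gamma^2\ge\alpha n^2\bar\mu^2/4$. Markov's inequality for these two events proves (4).

For (5), take an arbitrary sequence of parameters and pass to a subsequence on which $\sqrt n\rho$ converges in $[-\infty,\infty]$. If the limit is infinite, then (4) and $|\bar\mu|\ge2|\rho|/\pi$ show that the power tends to $1$, as does $\Pi_\alpha(\kappa\sqrt n\rho)$.

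Suppose instead that $\sqrt n\rho\to y\in\mathbb R$. Then $\sqrt n\bar\mu\to\kappa y$ and $\operatorname{Var}\zeta_t\to1$. Lyapunov's theorem and Lemma 2 give $T/\sqrt n\Rightarrow\mathcal N(\kappa y,1)$.

For the reference distribution we use Hoeffding's argument (Lehmann and Romano, 2005, Section 15.2). Let $\gamma,\tilde\gamma$ be independent and uniform. The averages over $t$ of $\gamma_{\pi_t}$, of $\tilde\gamma_{\pi_t}$ and of $\gamma_{\pi_t}\tilde\gamma_{\pi_t}$ each have second moment at most $1/n+1/q\to0$. So, given $(\pi,\gamma,\tilde\gamma)$, the mean and covariance of $(T_\gamma^*,T_{\tilde\gamma}^*)/\sqrt n$ tend in probability to zero and the identity. By Lyapunov's theorem and Lemma 2, $(T_\gamma,T_{\tilde\gamma})/\sqrt n$ converges to a pair of independent standard Gaussians.

It follows that $\hat F(x)=2^{-q}\#\{\gamma:T_\gamma\le x\sqrt n\}$ has first and second moments tending to $\Phi(x)$ and $\Phi(x)^2$. Thus $\hat F\to\Phi$ in probability, and the convergence is uniform because $\Phi$ is continuous. Hence $p=2\Phi(-|T|/\sqrt n)+o_P(1)$, and the power tends to $\Pi_\alpha(\kappa y)$.

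**Part (c).** Subtract the known means, and divide by the scales that are supplied. Fix $L>0$ and take $n$ so large that $e^L\le B_n$. As in the Hunt–Stein argument, draw the logarithms of all unknown scales independently and uniformly from $[0,L]$. The observations are then i.i.d. with a law $Q_\rho$, and $\phi_n$ has level $\alpha$ under $Q_0^n$.

The bivariate Gaussian family is differentiable in quadratic mean at $\rho=0$, with score $\xi\eta$. This property is preserved when only a fixed measurable function of the data is observed, and the new score is the conditional expectation of the old one (van der Vaart, 1998, Lemma 25.34). So $Q_\rho$ has score $\mathbb E[\xi\mid X]\,\mathbb E[\eta\mid Y]$ at zero. Its Fisher information is $J_L^m$, where

$$
J_L=\mathbb E\big[(\mathbb E[\xi\mid\sigma\xi])^2\big].
$$

Given $\sigma\xi=x$, the sign of $\xi$ is known and $|\xi|$ is half-normal conditioned on $[e^{-L}|x|,|x|]$. As $L\to\infty$, these endpoints tend in probability to $0$ and $\infty$. Thus $|\mathbb E[\xi\mid\sigma\xi]|\to\sqrt{2/\pi}$ in probability. Its fourth moment is at most $3$, so $J_L\to2/\pi$.

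Put $y_L=yJ_L^{m/2}$. Let $\Lambda_n$ be the likelihood ratio of $\frac12(Q^n_{y/\sqrt n}+Q^n_{-y/\sqrt n})$ to $Q_0^n$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), under $Q_0^n$,

$$
\Lambda_n\Rightarrow\Lambda=e^{-y_L^2/2}\cosh(y_LN),\qquad N\sim\mathcal N(0,1).
$$

All these variables are nonnegative with mean one, so $(\Lambda_n)$ is uniformly integrable. For every $\lambda>0$,

$$
\mathbb E_0[\phi_n\Lambda_n]\le\lambda\alpha+\mathbb E_0(\Lambda_n-\lambda)_+\longrightarrow\lambda\alpha+\mathbb E(\Lambda-\lambda)_+.
$$

Choose $\lambda$ with $\mathbb P(\Lambda>\lambda)=\alpha$. The limit is then $\mathbb E[\Lambda 1\{\Lambda>\lambda\}]=\Pi_\alpha(y_L)$. The worst-case power is at most the average power $\mathbb E_0[\phi_n\Lambda_n]$. Letting $L\to\infty$ proves (c).

**Part (d).** We first show that, for any correlations,

$$
\operatorname{Var}T\le Cq^2n. \tag{10}
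$$

Apply (T1) to the independent tuples $(X_t,Y_t,\pi_t,\pi_t',u_t,u_t')$. Fix everything except the two gates of observation $t$, and write $T=f(u_t,u_t')$. By Lemma 1(3), $f$ is constant on $[-2,-1]^2$, with a value $f_t$ that does not depend on the $t$-th tuple. Move the first gate to $y\in[-2,-1]$, then move the second to $-2$, and average over $y$:

$$
|T-f_t|\le\int_{-2}^2|\partial_1f(x,u_t')|\,dx+\int_{-2}^{-1}\!\int_{-2}^2|\partial_2f(y,x)|\,dx\,dy.
$$

With the convention on derivatives used in Lemma 5, squaring and taking expectations gives

$$
\mathbb E(T-f_t)^2\le32q\,\mathbb E(\partial_{u_t}T)^2+128q^2\,\mathbb E(\partial_{u_t'}T)^2.
$$

By Lemma 1(1), $T$ is $12\sqrt n$-Lipschitz in each of $u$ and $u'$. Summing over $t$ proves (10).

Lemma 2 gives $|\mathbb ET-n\bar\mu|\le C\sqrt\epsilon\,(\sqrt n+n|\rho|)$. Choose $q_0$ large and then $c_0\le1/q_0$ small, so that this factor $C\sqrt\epsilon$ is at most $1/10$ whenever $k\le c_0n$. Since $|\bar\mu|\ge2|\rho|/\pi$,

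$$
|\mathbb ET|\ge n|\rho|/2-\sqrt n/10.
$$

By (10), we may choose $C_0$ with $\operatorname{Var}T\le C_0n$. Under the null hypothesis $\mathbb ET=0$, so Chebyshev's inequality gives level $\alpha$.

If $\alpha n\rho^2$ exceeds a large universal constant, then $|\mathbb ET|-\sqrt{C_0n/\alpha}\ge n|\rho|/4$. The type II error is then at most $16C_0/(n\rho^2)$. Otherwise the claimed bound is trivial for large $C$.

For the converse, split the indices into sets $I$ and $I'$ of size at most $k$. Put $(\sigma_t,\tau_t)=(\varepsilon,1)$ on $I$ and $(1,\varepsilon)$ on $I'$. Draw $a$ and $b$ as independent standard Gaussian vectors. Then $(X,Y)$ is a centered Gaussian vector whose cross-covariance is $\rho\varepsilon$ times the identity.

As $\varepsilon\to0$, the covariance of $X$ tends to $ZZ^\top+\operatorname{diag}(1_{I'})$. A vector $v$ in the kernel of this matrix is supported on $I$ and satisfies $Z^\top v=0$. The rows in $I$ are linearly independent, so $v=0$. The same argument applies to $Y$.

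The joint law therefore converges in total variation to a nondegenerate Gaussian law that does not depend on $\rho$. So the average power of any level-$\alpha$ test is at most $\alpha+o(1)$ as $\varepsilon\to0$. ∎

### A.3 Proof of Lemma 3 and Theorem 2

*Lemma 3(1).* Here let $s=\operatorname{sgn}\xi$ and $s'=\operatorname{sgn}\eta$. Fix $f$, take $x=0$, and put

$$
g_t=\operatorname{sgn}\big(X_t^i-f(X_t^S)\big),\qquad y=\frac1n\sum_t\mathbb E|g_t-s_t|,\qquad M=\frac{2}{\pi n}\Big|\sum_t\mathbb E\arcsin\rho_t\Big|.
$$

By (6) and $\mathbb E[s_t\mid z_t]=0$, the choice $\ell=a^\top z-f$ gives the value $y$. One of the choices $\ell=\pm(X^j-b^\top z)$ gives at least $M-y$. So the supremum is at least $M/2$. The same holds with $i$ and $j$ exchanged.

*Lemma 3(2).* Expectations and norms refer to the pooled law. Fix $f$, and let $\delta(f)$ be the supremum in the definition of $\delta_{i;j|S}$. Let $P$ be the orthogonal projection onto the affine functions of $(X^j,X^S)$, and put $R=(X^i-f)/\|X^i-f\|$. Then

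$$
\|PR\|^2=1-\frac{\|X^i-PX^i\|^2}{\|X^i-f\|^2}\ge\varrho^2,
$$

because the middle expression is smallest for the least squares choice of $f$, where it equals $\varrho^2$. We may assume $\varrho\ne0$. With $L=PR/\|PR\|$ we have $\mathbb E RL\ge|\varrho|$.

Let $R_A$ and $L_A$ be $R$ and $L$ clipped to $[-A,A]$. Then $R_A=\int_0^A\psi_x(R)\,dx$, and likewise for $L_A$. Each $\psi_x(L)$ is an average of two signs of affine functions of $(X^j,X^S)$. Hence $\mathbb ER_AL_A\le A^2\delta(f)$.

The inequality $(|y|-A)_+\le y^2/(4A)$ bounds both $\|R-R_A\|$ and $\|L-L_A\|$ by $\sqrt\nu/(4A)$. Therefore

$$
|\varrho|\le A^2\delta(f)+\frac{\sqrt\nu}{2A}.
$$

Taking $A=\sqrt\nu/|\varrho|$ gives $\delta(f)\ge|\varrho|^3/(2\nu)$. The same holds with $i$ and $j$ exchanged. ∎

*Theorem 2.* For $|S|=l$, each summand in $\hat\delta_{i;j|S}$ is an average of two products of signs of linear functions of $(1,X_t^i,X_t^j,X_t^S)\in\mathbb R^{l+3}$. By (T2), for $C_1$ large enough,

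$$
\mathbb P\big(|\hat\delta_{i;j|S}-\delta_{i;j|S}|>\lambda_l\big)\le\alpha\,d^{-2(l+2)}.
$$

There are at most $d^{l+2}$ such triples. So with probability at least $1-\alpha$, all triples satisfy $|\hat\delta_{ij|S}-\delta_{ij|S}|\le\lambda_{|S|}$. We work on this event.

By Assumption 1, no d-connected triple with $|S|\le K$ is declared independent. Thus no true edge is deleted in the stages $|S|\le K$, and each node remains adjacent to all its parents.

Let $i$ and $j$ be nonadjacent, labelled so that $j$ is not a descendant of $i$. Then $N_t^i$ is independent of $(X_t^j,X_t^{Pa(i)})$. Since $N_t^i$ is symmetric and $\psi_x$ is odd, the choice $f=f_i$ shows that $\delta_{ij|Pa(i)}=0$. If the edge between $i$ and $j$ has not been deleted earlier, the algorithm queries $Pa(i)$ in stage $|Pa(i)|\le K$ and deletes it.

By the end of stage $K$ the graph is the true skeleton, so no larger set is queried. Every recorded separating set is d-separating. Given the true skeleton and such sets, the orientation phase returns the completed partially directed acyclic graph of $G$ (Spirtes et al., 2000; Kalisch and Bühlmann, 2007). ∎

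### A.4 A simpler test for small conditioning sets

Replace (3) by the average of the distinct vectors $g(\beta)$ for which $\beta$ minimizes $\Delta_I(\beta,\mathbf 1)$. No gates are needed. This estimator satisfies Lemma 1(2), so Theorem 1(a) holds.

By (7), its error satisfies $|e_I|^2\le2|e_I|_1\le4\Delta_I(a,\mathbf 1)$. By (T2), $(\mathbb E|e|^4)^{1/2}\le C\sqrt{kqn}$ and

$$
\|D\|_F^2\le\sum_j\big(\mathbb E[|e_{I_j}|^2\mid\pi]\big)^2\le Ckn.
$$

Inserting this in (8) shows that Lemma 5, and hence Lemma 2, holds with $\epsilon=\sqrt{kq/n}+k/q$. Apart from Lemma 2, the proof of (5) used only $1/q\le\epsilon\to0$. So (5) holds for this version when $k=o(\sqrt n)$ and $q=\lceil(kn)^{1/3}\rceil$.

For fixed $k$ one may instead take $q=\lceil\log_2n\rceil$. The $n^{O(k)}$ sign patterns and the $2^q\le2n$ sign changes can then be enumerated in polynomial time.
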